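\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Existence Conditions for Probabilistic Controlled Invariant Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao, Johansson, and Xie gave a necessary condition and a sufficient condition for a set to be an infinite-horizon probabilistic controlled invariant set (PCIS), in terms of a robust controlled invariant set (RCIS) inside it. Under their compactness assumption on the controls, we obtain both conditions by substituting the Bellman equation into itself once. The argument applies to every RCIS in the set and lowers the gap between the conditions from $\rho^2/(1-\rho)$ to $\rho^2$, where $\rho$ bounds the one-step probability of remaining in the set but outside the RCIS. The original statement allows the RCIS to be empty. We show that a nonempty one exists exactly when the invariance probability attains its supremum, which can fail. We also give short proofs of their two finite-horizon theorems: convergence to the largest PCIS, with the compactness assumption imposed on each iterate, and soundness of discretization for Lipschitz densities on a compact set.
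\end{abstract}

\section{Introduction}
\subsection{Motivation and Related Work}
Invariant sets certify that a control system can be operated safely. A robust controlled invariant set (RCIS) is one in which the state can be held almost surely. A probabilistic controlled invariant set (PCIS) asks for this only with probability $\epsilon$, from each of its points. Gao, Johansson, and Xie~\cite{GJX} developed PCISs for general Markov controlled processes, and these sets have since been used in safe reinforcement learning~\cite{Hashimoto}. The main structural theorem of that work, \cite[Theorem~3]{GJX}, addresses the following question.
\begin{center}
\emph{What does the probability of reaching an RCIS inside $\Q$ say about whether $\Q$ is an infinite-horizon $\epsilon$-PCIS?}
\end{center}
Let $h$ be the probability of entering the RCIS safely within two steps under an optimal policy. Let $\rho$ be the supremum of the one-step probability of remaining in the rest of $\Q$. The theorem says that $h\geq\epsilon$ for some RCIS is sufficient, and that $h+\rho^2/(1-\rho)\geq\epsilon$ for some RCIS is necessary.

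The proof in~\cite{GJX} quotes the optimality of a stationary policy from stochastic reachability theory, cf.~\cite{APLS}. It builds a particular RCIS from the maximizers of the value function, and it invokes the optimality of the stationary input at every stage of value iteration. It then bounds the iterates from above and below by two inductions. The upper bound is a geometric series and requires $\rho<1$. We know of no other proof of the theorem.

The closest related work is by Tkachev and Abate~\cite{TA}, who treat processes without control. They observe that a nonzero invariance probability has supremum one, and that it equals one exactly on the largest absorbing subset \cite[Remark~1, Lemma~1]{TA}. For weakly continuous kernels on compact sets, they prove that this subset is nonempty unless the invariance probability vanishes \cite[Theorem~1]{TA}. Controlled processes are studied in~\cite{TMKA}, and~\cite{WOX} gives another proof of the compact case for uncontrolled continuous dynamics. The truncation error in \cite[Proposition~2]{TA} is again bounded by a geometric series. Table~\ref{tab} compares the arguments.

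\begin{table}[t]
\centering
\caption{Bounds on the error after two steps}
\label{tab}
\begin{tabular}{c|c|c|c}
\hline
 & Control & Argument & Bound\\
\hline
This paper & Yes & One substitution & $\rho^2$\\
\cite{GJX} & Yes & Inductions on iterates & $\rho^2/(1-\rho)$, if $\rho<1$\\
\cite{TA} & No & Sum of increments & $\rho^2/(1-\rho)$, if $\rho<1$\\
\hline
\end{tabular}
\end{table}

\subsection{Main Contributions and Organization}
The main contribution is a short proof of \cite[Theorem~3]{GJX} under its original hypothesis, Assumption~\ref{ass2} below. We work with the limiting value function $G$ rather than its iterates. For \emph{any} RCIS in $\Q$, one substitution gives
\[
h\leq G\leq h+\rho^2,
\]
and both conditions follow (Theorem~\ref{thm3}). No RCIS has to be constructed for this, and no stagewise optimality or series is needed. We also determine when the RCIS can be taken nonempty. The dynamic programming facts that we use are proved here. Only general facts of measure theory and topology are quoted.

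As a second contribution, we treat the two other theorems of~\cite{GJX} that concern infinite spaces. Theorem~\ref{thm1} proves that the set iteration yields the largest finite-horizon PCIS when each iterate satisfies Assumption~\ref{ass1}. Theorem~\ref{thm2} derives the discretization guarantee for Lipschitz densities from one pointwise inequality, with half the original error. Theorems and assumptions are numbered as in~\cite{GJX}.

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:fin} treats finite horizons. Section~\ref{sec:inf} proves the main theorem, using only Section~\ref{sec:pre}. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\textbf{Notation.} We write $\N=\{0,1,\ldots\}$, $\one_\Q$ for the indicator of $\Q$, and $\phi$ for Lebesgue measure. The symbol $\downarrow$ means pointwise nonincreasing convergence, and u.s.c.\ stands for upper semicontinuous. A supremum of probabilities over the empty set is zero.

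\section{System Description and Preliminaries}\label{sec:pre}
The system is $\mathcal{S}=(\X,\UU,T)$, where
\begin{itemize}
\item the state space $\X$ is a Borel subset of a Polish space;
\item the control space $\UU$ is a nonempty compact metric space;
\item $T(\cdot|x,u)$ is a Borel stochastic kernel on $\X$.
\end{itemize}
A \emph{Markov policy} $\bm\mu=(\mu_0,\mu_1,\ldots)$ consists of universally measurable maps $\X\to\UU$. It is \emph{stationary} if these maps coincide. For a Borel set $\Q$ and $N\in\N\cup\{\infty\}$, let $p^{\bm\mu}_{N,\Q}(x)$ be the probability that the trajectory from $x_0=x$ lies in $\Q$ at all times $k\leq N$.

For bounded universally measurable $f$, put
\begin{align*}
Tf(x,u)&=\int_\X f(y)\,T(dy|x,u),\\
P_\mu f(x)&=\one_\Q(x)\,Tf(x,\mu(x)).
\end{align*}
The operator $P_\mu$ is linear and monotone, and
\begin{equation}\label{eq:p}
p^{\bm\mu}_{N,\Q}=P_{\mu_0}\cdots P_{\mu_{N-1}}\one_\Q\ \downarrow\ p^{\bm\mu}_{\infty,\Q}\quad(N\to\infty).
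\end{equation}
The value functions are $G_{0,\Q}=\one_\Q$ and
\[
G_{k+1,\Q}(x)=\one_\Q(x)\sup_{u\in\UU}TG_{k,\Q}(x,u).
\]
By monotonicity, they increase with $\Q$ and decrease in $k$ to a limit $G_{\infty,\Q}$. In~\cite{GJX}, $G_{k,\Q}$ is written $G^*_{k,\Q}$ or $V^*_{N-k,\Q}$. Since $P_\mu G_{k,\Q}\leq G_{k+1,\Q}$, \eqref{eq:p} gives, for every policy,
\begin{equation}\label{eq:upper}
p^{\bm\mu}_{N,\Q}\leq G_{N,\Q},\qquad N\in\N\cup\{\infty\}.
\end{equation}

We use three standard measurability facts \cite[Ch.~7]{BS}.
\begin{itemize}
\item[(M1)] The functions $G_{k,\Q}$ and $TG_{k,\Q}$, $k\leq\infty$, are upper semianalytic, and hence universally measurable.
\item[(M2)] If $F$ is upper semianalytic on $\Q\times\UU$ and each $F(x,\cdot)$ attains its supremum, then a maximizer can be chosen as a universally measurable function of $x$.
\item[(M3)] For each probability measure $\nu$ on $\X$, a universally measurable map $\X\to\UU$ agrees $\nu$-a.e.\ with a Borel map.
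\end{itemize}

The hypotheses in~\cite{GJX} require certain superlevel sets in $\UU$ to be compact. As $\UU$ is compact, they can be stated as follows.

\begin{assumption}\label{ass1}
The function $TG_{k,\Q}(x,\cdot)$ is u.s.c.\ for all $x\in\Q$ and $0\leq k<N$.
\end{assumption}

\begin{assumption}\label{ass2}
For some $\bar k$, the function $TG_{k,\Q}(x,\cdot)$ is u.s.c.\ for all $x\in\Q$ and all integers $k\geq\bar k$.
\end{assumption}

We pass to the limit with a classical compactness argument.

\begin{lemma}\label{lem}
Let $f_i:\UU\to[0,1]$ be u.s.c.\ with $f_i\downarrow f$. Then $f$ attains its supremum, and $\max f_i\downarrow\max f$.
\end{lemma}
\begin{IEEEproof}
Let $c=\lim_i\max f_i$, so that $f\leq c$. The sets $\{f_i\geq c\}$ are nonempty, compact, and nested. At a common point, $f\geq c$.
\end{IEEEproof}

\section{Finite-Horizon $\epsilon$-PCIS}\label{sec:fin}
In this section we fix $N\in\N$ and $0\leq\epsilon\leq1$. We first consider the exact set iteration and then its discretization.

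\begin{definition}
($N$-step $\epsilon$-PCIS) A Borel set $\Q$ is an $N$-step $\epsilon$-PCIS if each $x\in\Q$ admits a Markov policy $\bm\mu$ with $p^{\bm\mu}_{N,\Q}(x)\geq\epsilon$.
\end{definition}

\subsection{The largest $\epsilon$-PCIS}
Starting from a Borel set $\PP_0=\Q$, iterate
\begin{equation}\label{eq:iter}
\PP_{i+1}=\{x\in\PP_i\mid G_{N,\PP_i}(x)\geq\epsilon\}.
\end{equation}

\begin{theorem}\label{thm1}
Suppose that Assumption~\ref{ass1} holds for each $\PP_i$. Then the sets $\PP_i$ are Borel, and their limit $\PP=\bigcap_i\PP_i$ is the largest $N$-step $\epsilon$-PCIS in $\Q$.
\end{theorem}
\begin{IEEEproof}
Borel measurability is checked in the Appendix. We show by induction on $k\leq N$ that $G_{k,\PP_i}\downarrow G_{k,\PP}$. This is clear for $k=0$, and at points outside $\PP$. Suppose that it holds for some $k<N$, and let $x\in\PP$. Bounded convergence gives $TG_{k,\PP_i}(x,\cdot)\downarrow TG_{k,\PP}(x,\cdot)$. Lemma~\ref{lem} yields the claim for $k+1$, together with a maximizer of $TG_{k,\PP}(x,\cdot)$.

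Use (M2) to take this maximizer as $\mu_{N-1-k}(x)$. By \eqref{eq:p} and \eqref{eq:iter},
\[
p^{\bm\mu}_{N,\PP}=G_{N,\PP}=\lim_i G_{N,\PP_i}\geq\epsilon\quad\text{on }\PP,
\]
so $\PP$ is an $N$-step $\epsilon$-PCIS. If an $N$-step $\epsilon$-PCIS $\mathbb{A}$ lies in $\PP_i$, then \eqref{eq:upper} gives $G_{N,\PP_i}\geq G_{N,\mathbb{A}}\geq\epsilon$ on $\mathbb{A}$, so it lies in $\PP_{i+1}$. Hence $\mathbb{A}\subseteq\Q$ implies $\mathbb{A}\subseteq\PP$.
\end{IEEEproof}

\begin{remark}
This makes explicit the appeal to fixed-point theory in~\cite{GJX}. The use of compactness goes back to the robust case~\cite{Bertsekas}. Algorithm~1 of~\cite{GJX} alters each iterate on a null set to make it Borel. The iterates are already Borel, so we leave them unaltered. Example~3 shows that Assumption~\ref{ass1} for $\PP_0$ alone is not enough.
\end{remark}

\subsection{Discretization of continuous spaces}
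Let $\X$ and $\UU$ be subsets of Euclidean spaces, let $\Q$ be compact, and let $T$ have a density $t(y|x,u)$.

\begin{assumption}\label{ass3}
The density $t$ is $L$-Lipschitz in each of its three arguments on $\Q\times\Q\times\UU$.
\end{assumption}

Partition $\Q$ into finitely many Borel cells $\Q_j$ of diameter at most $\delta$. Choose points $q_j\in\Q_j$, put $\hat\Q=\{q_j\}_j$, and write $s_x=q_j$ for $x\in\Q_j$. Let $\hat\UU\subseteq\UU$ be finite and nonempty. The approximate system of~\cite{GJX}, which follows~\cite{CT}, has controls in $\hat\UU$ and transition probabilities $\int_{\Q_j}\hat t(y|q_i,u)\,dy$ from $q_i$ to $q_j$, where
\[
\hat t(y|x,u)=\frac{t(s_y|s_x,u)}{\max\{1,\int_\Q t(s_z|s_x,u)\,dz\}}.
\]
Any missing mass is the probability of leaving $\hat\Q$.

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass3} hold and put $\eta=2\phi(\Q)L\delta$. If $\hat\Q$ is an $N$-step $\hat\epsilon$-PCIS for the approximate system and $\hat\epsilon\geq N\eta$, then $\Q$ is an $N$-step $(\hat\epsilon-N\eta)$-PCIS for $\mathcal S$.
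\end{theorem}
\begin{IEEEproof}
For $x,y\in\Q$ and $u\in\hat\UU$,
\begin{equation}\label{eq:dens}
\hat t(y|x,u)\leq t(s_y|s_x,u)\leq t(y|x,u)+2L\delta.
\end{equation}
Extend any policy of the approximate system by $\mu_k(x)=\mu_k(s_x)$ on $\Q$, and by a constant elsewhere. Let $W_k(x)$ and $\hat W_k(x)$ be its probabilities of remaining safe from time $k$ to time $N$, starting from $x$ in $\mathcal S$ and from $s_x$ in the approximate system. Since $0\leq\hat W_{k+1}\leq1$, \eqref{eq:dens} gives
\begin{align*}
\hat W_k(x)&=\int_\Q\hat W_{k+1}(y)\,\hat t(y|x,\mu_k(x))\,dy\\
&\leq\int_\Q\hat W_{k+1}(y)\,t(y|x,\mu_k(x))\,dy+\eta.
\end{align*}
As $\hat W_N=W_N=1$ on $\Q$, backward induction yields $\hat W_k\leq W_k+(N-k)\eta$. For each $x\in\Q$, apply this with $k=0$ to a policy with $\hat W_0(x)\geq\hat\epsilon$.
\end{IEEEproof}

\begin{remark}
The loss in \cite[Theorem~2]{GJX} is $2N\eta$. It is obtained there from three lemmas that compare the two optimal value functions. Following a single policy avoids these lemmas and Assumption~\ref{ass1}. Stepwise error propagation is standard~\cite{AKLP}; see \cite[Theorem~III.2]{Schmid} for a similar guarantee for a gridded policy.
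\end{remark}

\section{Infinite-Horizon $\epsilon$-PCIS}\label{sec:inf}
We now prove the main theorem.

\begin{definition}
(Infinite-horizon $\epsilon$-PCIS) A Borel set $\Q$ is an infinite-horizon $\epsilon$-PCIS if each $x\in\Q$ admits a stationary Markov policy $\bm\mu$ with $p^{\bm\mu}_{\infty,\Q}(x)\geq\epsilon$.
\end{definition}

\begin{definition}
(RCIS) A Borel set $\Q_f$ is an RCIS if each $x\in\Q_f$ admits $u\in\UU$ with $T(\Q_f|x,u)=1$.
\end{definition}

\subsection{Existence conditions}
Let $\Q$ satisfy Assumption~\ref{ass2}, and write $G=G_{\infty,\Q}$. For $x\in\Q$, Lemma~\ref{lem} applied to $TG_{k,\Q}(x,\cdot)\downarrow TG(x,\cdot)$ gives $G(x)=\max_u TG(x,u)$. By (M2), there is a universally measurable map $x\mapsto u_x$ with
\begin{equation}\label{eq:bell}
G(x)=\int_\Q G(y)\,T(dy|x,u_x),\qquad x\in\Q.
\end{equation}
Fix any such map, constant outside $\Q$. For an RCIS $\Q_f\subseteq\Q$, put $\D=\Q\setminus\Q_f$ and
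\begin{align*}
h(x)&=T(\Q_f|x,u_x)+\int_\D T(\Q_f|y,u_y)\,T(dy|x,u_x),\\
\rho&=\sup_{x\in\D}T(\D|x,u_x).
\end{align*}

\begin{theorem}\label{thm3}
Let $\Q$ be a nonempty Borel set satisfying Assumption~\ref{ass2}, and let $0<\epsilon\leq1$.
\begin{itemize}
\item[(i)] If $\Q$ is an infinite-horizon $\epsilon$-PCIS, then every RCIS $\Q_f\subseteq\Q$ satisfies $h+\rho^2\geq\epsilon$ on $\D$.
\item[(ii)] If some RCIS $\Q_f\subseteq\Q$ satisfies $h\geq\epsilon$ on $\D$, then $\Q$ is an infinite-horizon $\epsilon$-PCIS.
\item[(iii)] If $\Q$ is an infinite-horizon $\epsilon$-PCIS, then it contains a nonempty RCIS if and only if $G$ attains its supremum.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $\mu(x)=u_x$, $\bm\mu=(\mu,\mu,\ldots)$, and $\theta=\sup G\leq1$. By \eqref{eq:bell}, $G=P_\mu^nG\leq\theta P_\mu^n\one_\Q$ for all $n$. Letting $n\to\infty$ and using \eqref{eq:p} and \eqref{eq:upper}, we get
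\begin{equation}\label{eq:chain}
G\leq\theta\,p^{\bm\mu}_{\infty,\Q}\leq p^{\bm\mu}_{\infty,\Q}\leq G.
\end{equation}
Thus $\bm\mu$ attains the bound \eqref{eq:upper}. So $\Q$ is an infinite-horizon $\epsilon$-PCIS exactly when $G\geq\epsilon$ on $\Q$.

\emph{Parts (i) and (ii):} If $G_{k,\Q}=1$ on an RCIS $\Q_f\subseteq\Q$, then an input with $T(\Q_f|x,u)=1$ shows that $G_{k+1,\Q}=1$ there too. Hence $G=1$ on $\Q_f$, and \eqref{eq:bell} reads
\[
G(x)=T(\Q_f|x,u_x)+\int_\D G(y)\,T(dy|x,u_x).
\]
Substitute this equation for $G(y)$. For $x\in\D$,
\[
G(x)-h(x)=\int_\D\int_\D G(z)\,T(dz|y,u_y)\,T(dy|x,u_x).
\]
Since $0\leq G\leq1$, the right side lies in $[0,\rho^2]$. So $h\leq G\leq h+\rho^2$ on $\D$, which proves both parts.

\emph{Part (iii):} By \eqref{eq:chain}, $G=\theta G$. As $G\geq\epsilon>0$ on $\Q$, we have $\theta=1$. This value is attained on any nonempty RCIS in $\Q$.

Conversely, let $G(x_0)=1$. Let $\nu_n$ be the law of $x_n$ under $\bm\mu$ from $x_0$. By (M3), some Borel map $\mu'$ equals $\mu$ a.e.\ for $\sum_{n\geq0}2^{-n-1}\nu_n$. The two stationary policies then give the same law to the trajectory from $x_0$. Hence the Borel function $g=\lim_nP_{\mu'}^n\one_\Q$ satisfies $g(x_0)=1$. Also $g=P_{\mu'}g$ and $g\leq\one_\Q$, so $g(x)=1$ forces $T(\{g=1\}|x,\mu'(x))=1$. Thus $\{g=1\}$ is a nonempty RCIS in $\Q$.
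\end{IEEEproof}

\begin{remark}\label{rem:compare}
Parts (i) and (ii) contain \cite[Theorem~3]{GJX}. Its sufficient condition is (ii). Its necessary condition asks for \emph{some} RCIS with $h+\rho^2/(1-\rho)\geq\epsilon$ on $\D$, where the fraction has to be read as $+\infty$ for $\rho=1$ (Example~2). This follows from (i), since $\rho^2\leq\rho^2/(1-\rho)$ and the empty set is always an RCIS.

The proof in~\cite{GJX} starts from the set of maximizers of $G$. Whenever that set is nonempty, (i) and (iii) give the necessary condition with a nonempty RCIS. Under Assumption~\ref{ass2} alone, the version with a nonempty RCIS is false (Example~1).
\end{remark}

\begin{remark}
The chain \eqref{eq:chain} combines two known arguments: a policy attaining the Bellman equation is optimal in negative dynamic programming~\cite{Strauch}, and a nonzero invariance probability has supremum one \cite[Remark~1]{TA}. That $\{g=1\}$ is absorbing appears in \cite[Lemma~1]{TA}.
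\end{remark}

\subsection{Existence of a nonempty RCIS}
The supremum in (iii) is attained for finite sets and in the Lipschitz setting of Section~\ref{sec:fin}. It is also attained in the weakly continuous setting studied in~\cite{TA,TMKA,WOX}.

\begin{corollary}
Let $\Q$ be a nonempty infinite-horizon $\epsilon$-PCIS with $\epsilon>0$ that satisfies Assumption~\ref{ass2}. It contains a nonempty RCIS in each of the following cases:
\begin{itemize}
\item[(a)] $\Q$ is finite;
\item[(b)] $\Q$ is compact and Assumption~\ref{ass3} holds;
\item[(c)] $\Q$ is compact and $T$ is weakly continuous in $(x,u)$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{thm3}(iii), it suffices that $G$ be u.s.c.\ on the compact set $\Q$. This is trivial in (a). In (b), $G=\max_uTG(\cdot,u)$ is $\phi(\Q)L$-Lipschitz on $\Q$. In (c), applying $T$, maximizing over $\UU$, and multiplying by $\one_\Q$ all preserve upper semicontinuity of bounded nonnegative functions. So each $G_{k,\Q}$ is u.s.c., and so is their infimum $G$.
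\end{IEEEproof}

\section{Examples}\label{sec:ex}
Three examples mark the limits of the theorems. In the first two, $\UU$ is a single point, so Assumption~\ref{ass2} holds.

\subsection{Example 1: A PCIS with no nonempty RCIS}
Let $\X=\N$ and $\Q=\{1,2,\ldots\}$, with $0$ absorbing. From $x\geq1$, move to $x+1$ with probability $2/3$ and to $x-1$ with probability $1/3$. The function $g(x)=1-2^{-x}$ satisfies $g=P_\mu g$ and $g\leq\one_\Q$. By \eqref{eq:p}, $p^{\bm\mu}_{\infty,\Q}\geq g\geq1/2$ on $\Q$, so $\Q$ is an infinite-horizon $1/2$-PCIS. However, the walk leaves any nonempty subset of $\Q$ from its least element with probability at least $1/3$. The only RCIS in $\Q$ is therefore empty.

\subsection{Example 2: The remainder term}
Let $\Q=\{a,b,c,d\}$. The transitions $a\to b$ and $b\to c$ have probabilities $r$ and $s$ in $(0,1]$, and the remaining mass leaves $\Q$. The transitions $c\to d$ and $d\to d$ are certain. Then $\Q$ is an infinite-horizon $rs$-PCIS.

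For $r=s$ and $\Q_f=\{d\}$, we have $h(a)=0$ and $\rho=r$. Equality holds at $a$ in Theorem~\ref{thm3}(i), so no smaller function of $\rho$ can replace $\rho^2$ there. For $r=1$ and $s=1/2$, neither $a$ nor $b$ belongs to an RCIS in $\Q$. Then $\rho=1$ for every choice of $\Q_f$.

\subsection{Example 3: Compactness along the iteration}
Let $N=\epsilon=1$, $\X=\N\cup\{a,b\}$, $\Q=\X\setminus\{0\}$, and $\UU=\{0\}\cup\{1/n\mid n\geq1\}$. The states $0$ and $b$ are absorbing, and $n\geq1$ always moves to $n-1$. The state $a$ moves to $n$ under the input $1/n$, and to $1$ under the input $0$. Assumption~\ref{ass1} holds for $\Q$, because $T(\Q|x,u)$ does not depend on $u$. Yet $\PP_i=\{a,b\}\cup\{n\mid n>i\}$ decreases to $\{a,b\}$, which is not a one-step $1$-PCIS.

\section{Conclusion}\label{sec:con}
Under Assumption~\ref{ass2}, both existence conditions of~\cite{GJX} follow from the bounds $h\leq G\leq h+\rho^2$, which hold for every RCIS in the given set. Whether a PCIS with $\epsilon>0$ contains a nonempty RCIS is a separate question, decided by whether $G$ has a maximum. Under their respective assumptions, the two finite-horizon theorems follow from a compactness argument and a pointwise comparison of densities.

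\section*{Appendix. Measurability in Theorem~\ref{thm1}}
A Borel subset of $\X\times\UU$ whose sections in $\UU$ are compact has a Borel projection onto $\X$ \cite[Theorem~18.18]{Kechris}. Suppose that $\PP_i$ and $G_{k,\PP_i}$ are Borel, with $k<N$. By Assumption~\ref{ass1}, for $\lambda>0$ the Borel set
\[
\{(x,u)\in\PP_i\times\UU\mid TG_{k,\PP_i}(x,u)\geq\lambda\}
\]
has compact sections. Its projection is $\{G_{k+1,\PP_i}\geq\lambda\}$, since the supremum over $u$ is attained. So $G_{k+1,\PP_i}$ is Borel. By induction $G_{N,\PP_i}$ is Borel, and hence so is $\PP_{i+1}$.

\end{document}
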